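\documentclass[onecolumn,11pt,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Jbh}{\hat{\mathbf{J}}}
\newcommand{\Phib}{\mathbf{\Phi}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\thetab}{\boldsymbol{\theta}}

\begin{document}

\title{Fisher Information and the Cram\'er-Rao Bound after Random Compression for General Parametric Models: Added Noise and a Rank-One Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much Fisher information survives random compression when the unknown parameters may enter the distribution of the samples in any regular way, and not only through a Gaussian mean. The samples are independent, and at the parameter value of interest they are shifted copies of one signal-plus-noise variable. The compression matrix is right-orthogonally invariant and the compression ratio is fixed. We prove that the Fisher information per sample converges to that of uncompressed data in additional white Gaussian noise, plus an explicit positive semidefinite matrix of rank at most one. The result holds at every signal-to-noise ratio, for all but countably many compression ratios. We also prove that local asymptotic normality is preserved, so that the limiting Cram\'er-Rao bound (CRB) is a local minimax bound. When the noise power is one of the unknowns, the rank-one term changes a single entry of the CRB. Our examples show that different parameters lose very different fractions of their information at the same compression ratio.
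\end{abstract}

\begin{IEEEkeywords}
Cavity method, compressed sensing, Cram\'er-Rao bound, empirical Bayes, Fisher information, local asymptotic normality
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{Candes,Donoho} replaces $n$ noisy samples by $m$ random linear combinations of them. In many applications the goal is to estimate a few parameters of the law that produced the samples. These may be directions of arrival, but they may also be signal and noise powers, a sparsity level, symbol probabilities, or the shape of a clutter distribution.

Pakrooh \textit{et al.} \cite{Pakrooh} analyzed parameters that modulate the mean of a white Gaussian vector. They showed that the normalized Fisher information matrix after compression has a matrix beta distribution, whatever the signal model. Its mean is $m/n$ times the identity, so on average compression acts like additional noise. Their derivation relies on the compressed data being Gaussian. For other models the compressed likelihood is in general an integral over an affine space of dimension $n-m$, with no closed form.

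This paper takes up the question for such models: \emph{How much information about the distribution of the samples is left in a random compression of them?} We find the exact limit as $m/n\to\alpha\in(0,1)$. It has two terms. The first is the Fisher information of the uncompressed samples in additional Gaussian noise. The second is a gain of rank at most one, of the same order as the first term. Thus the rule that compression acts like noise is false in general, and it fails in at most one direction of the parameter space. We need neither log-concavity nor a low signal-to-noise ratio. The formula holds on both sides of any phase transition, and does not assume that message passing succeeds.

Other studies of Fisher information under compression include \cite{Nielsen}--\nocite{Ramasamy}\cite{Sao}. Nielsen \textit{et al.} \cite{Nielsen} and Ramasamy \textit{et al.} \cite{Ramasamy} treat Gaussian mean models. Sao \cite{Sao} computes the average fractions of mean and covariance information retained at an isotropic Gaussian model. For non-Gaussian signals, Guo and Verd\'u \cite{Guo} used the replica method to predict that each sample is seen through a scalar Gaussian channel. The resulting formula for the mutual information was proved by Reeves and Pfister \cite{Reeves} and by Barbier \textit{et al.} \cite{Barbier}. These are laws of large numbers. Fisher information depends on fluctuations of order $\sqrt n$, which they do not determine. Kamilov \textit{et al.} \cite{Kamilov} and Fan \textit{et al.} \cite{Fan} study consistent estimation of a prior from random linear measurements. The closest efficiency result that we know is that of Lee and Deb \cite{Lee}, which concerns a mean-field regime with many more measurements than coefficients. To our knowledge, the limiting Fisher information of a general non-Gaussian model at a fixed compression ratio has not been found before.

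Our proof uses the formula of \cite{Reeves,Barbier} to identify the level of the added noise. It also uses two familiar ideas: the cavity method \cite{Talagrand}, and the control of posterior fluctuations by averaging over an auxiliary observation \cite{Montanari,ElAlaoui}. The new step is a closed linear equation for the conditional characteristic function of the score (Lemma 4).

\section{Problem statement}\label{sec:prob}

Let $\mathbf y\in\R^n$ have independent entries with densities $f_i(y_i;\thetab)$, where $\thetab\in\R^p$ and $p$ is fixed. We assume that, at the value of $\thetab$ where the information is evaluated,
\begin{equation}\label{eq:model}
y_i=x_i+X_i,\qquad X_i=\xi_i+\sigma N_i .
\end{equation}
Here the $x_i$ are constants, the $\xi_i$ are i.i.d.\ with $\E\xi_i^4<\infty$, the $N_i$ are i.i.d.\ standard normal and independent of the $\xi_i$, and $\sigma>0$. We write $X$ for a variable distributed as $X_i$. The parameters may move the $x_i$, the law of each $\xi_i$, and $\sigma$. The model is assumed differentiable in quadratic mean, so the score of any statistic is the conditional expectation of the full score \cite{LeCamYang}.

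The score of the $i$th sample is $s_i(X_i)=\partial\log f_i/\partial\thetab$. Each $s_i$ is a centered element of the space $L^2(X;\R^p)$. Let $W_2$ denote the quadratic Wasserstein distance. We assume that the empirical distribution of $s_1,\dots,s_n$ on this space converges in $W_2$ to a law $\nu$. This holds for i.i.d.\ models, where all $s_i$ are equal. It also holds if $s_i=\mathbf G_i s$ for a fixed function $s$ and bounded matrices $\mathbf G_i$ whose empirical distribution converges. The Fisher information matrix $\Jb$ before compression then satisfies
\begin{equation}
\Jb/n\to\Jb_0=\int\E[s(X)s(X)^T]\,\nu(ds).
\end{equation}

The compression matrix $\Phib\in\R^{m\times n}$ has full rank and a right-orthogonally invariant distribution, and is independent of $\mathbf y$. We assume $m/n\to\alpha\in(0,1)$. The data are $\D=(\Phib,\Phib\mathbf y)$. The normalized scores before and after compression, and the Fisher information matrix after compression, are
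\begin{equation}
B=\frac1{\sqrt n}\sum_{i=1}^n s_i(X_i),\qquad T=\E[B\mid\D],\qquad \Jbh=n\,\E[TT^T\mid\Phib].
\end{equation}

We will compare compression with the scalar channel $R=X+\sqrt\tau N$, where $N$ is an independent standard normal variable. Let $q_\tau$ be the density of $R$. Its scores for location and for noise power are
\begin{equation}
\rho=-q_\tau'/q_\tau,\qquad \ell=\partial_\tau\log q_\tau=(\rho^2-\rho')/2 .
\end{equation}
With $\bar s=\E[s(X)\mid R]$, the Fisher information of this channel for the pair $(\thetab,\tau)$ has the blocks
\begin{equation}
\Jb_\tau=\int\E[\bar s\bar s^T]\,\nu(ds),\qquad \mathbf u=\int\E[\bar s\,\ell(R)]\,\nu(ds),\qquad \gamma=\E[\ell(R)^2].
\end{equation}
Let $\Ent$ denote differential entropy. The relevant value of $\tau$ is the global minimizer of
\begin{equation}\label{eq:Psi}
\Psi(\tau)=\Ent(X+\sqrt\tau N)-\frac{1-\alpha}{2}\log(2\pi e\tau),\qquad \tau>0 .
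\end{equation}
Our aim is to express the limit of $\Jbh/n$ through these one-dimensional integrals.

\textbf{Remark 1:} As in \cite{Pakrooh}, the noise in \eqref{eq:model} is compressed together with the signal. If $\Phib$ has orthonormal rows, this is the same as adding white noise after compression, so our setting includes Bayesian linear regression with a Haar design. It does not include the model of \cite{Ramasamy}, where white noise follows a compressor with i.i.d.\ entries. Unlike \cite{Pakrooh}, we work with real data and our results are asymptotic.

\section{Fisher information matrix after compression}\label{sec:main}

\textbf{Theorem 1:} Assume that $\Psi$ has a unique global minimizer $\tau$, and let $\kappa=(1-\alpha)/(2\tau^2)$. Then $\gamma<\kappa$. With
\begin{equation}\label{eq:Sigma}
\Sig=\Jb_\tau+\frac{\mathbf u\mathbf u^T}{\kappa-\gamma},
\end{equation}
the following statements hold.
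\begin{itemize}
\item[(a)] $\E\|\Jbh/n-\Sig\|\to0$.
\item[(b)] $\E\,W_2^2\big(\Law(B\mid\D),\,\mathcal N(T,\Jb_0-\Sig)\big)\to0$.
\end{itemize}
For every law of $X$ of the form \eqref{eq:model}, the uniqueness assumption holds for all but countably many $\alpha$.

Statement (b) implies that $\Cov(B\mid\D)\to\Jb_0-\Sig$ in $L^1$. Since $\Jbh/n=\Jb/n-\E[\Cov(B\mid\D)\mid\Phib]$, statement (a) follows. We prove (b) by comparing the system of $n$ samples with the system from which one sample has been removed.

\subsection{The equivalent noise level}

\textbf{Lemma 1:} The minimum of $\Psi$ is attained. At every global minimizer, $\E\rho^2=(1-\alpha)/\tau$ and $\gamma<\kappa$. The minimizer is unique for all but countably many $\alpha$ when $\sigma^2$ is fixed, and for all but countably many $\sigma^2$ when $\alpha$ is fixed. At a point of uniqueness, minimizers for nearby $(\alpha,\sigma^2)$ converge to $\tau$, and $\min\Psi$ has derivative $(1-\alpha)/(2\tau)$ in $\sigma^2$.

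\begin{IEEEproof}
We have $\Ent(R)\ge\frac12\log(2\pi e(\sigma^2+\tau))$. So $\Psi$ tends to infinity at both ends of $(0,\infty)$, locally uniformly in $(\alpha,\sigma^2)$. The first two derivatives of $\Ent(R)$ in $\tau$ are $\frac12\E\rho^2$ and $-\frac12\E(\rho')^2$. Hence at a minimizer
\[
\E\rho^2=2\kappa\tau,\qquad \E(\rho')^2\le2\kappa .
\]
Integration by parts gives $\E\rho^4=3\E[\rho^2\rho']$. Also $\rho'=\tau^{-1}-\tau^{-2}\operatorname{var}(X\mid R)<\tau^{-1}$. Therefore
\[
4\gamma=\E(\rho')^2+\E[\rho^2\rho']<2\kappa+\tau^{-1}\E\rho^2=4\kappa .
\]
The function $\Psi$ is affine in $\alpha$ and concave in $\sigma^2$. At a minimizer its partial derivatives in these variables are $\frac12\log(2\pi e\tau)$ and $(1-\alpha)/(2\tau)$, and each of them determines $\tau$. Since $\min\Psi$ is concave in each variable, it is differentiable off a countable set, and there the minimizer is unique. The last statement follows from compactness and the envelope theorem.
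\end{IEEEproof}

\subsection{Removing one sample}

Only the row space of $\Phib$ matters, so we take $\Phib$ to have i.i.d.\ centered normal entries. We also take $x_i=0$. For any two scores, $\E W_2^2(\Law(B\mid\D),\Law(B'\mid\D))\le\E|B-B'|^2$. Moreover, $\Jb_0$ and $\Sig$ are continuous under $L^2$ perturbations of the score. We use this to make two reductions.

First, draw $z_1,\dots,z_n$ independently from $\nu$ and include them in $\D$. After a permutation that depends on the $z_i$, we have $n^{-1}\sum_i\E\|s_i-z_i\|^2\to0$. The permutation does not affect the joint law of $\Phib$ and the $X_i$. So we may assume that the $i$th score is $z_i(X_i)$.

Second, split off a small part of the noise by writing $X=X^-+\sqrt{t_0}\,g$, with $g$ standard normal and independent of $X^-$. Approximate $z(X)$ in $L^2$ by a finite sum of bounded functions of $z$ times bounded Lipschitz functions of $X$. Then replace $X$ by $X^-$, which is a small change when $t_0$ is small, and center. So we may assume that the score is a bounded function $b(z,X^-)$ with $\E[b\mid z]=0$, and that $t_0>0$ is fixed.

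We now let this part of the noise vary, and put $X=X^-+\sqrt t\,g$ for $t>0$. The triples $\zeta_i=(z_i,X_i^-,g_i)$ are i.i.d. For a function $c$ of $\zeta$ we write $c_i=c(\zeta_i)$ and $\bar c=\E[c\mid z,R]$. Thus $\Jb_\tau=\E[\bar b\bar b^T]$ and $\mathbf u=\E[\bar b\ell]$. The score for $t$ is
\begin{equation}\label{eq:c0}
c^{0}=\frac{g^2-1}{2t},\qquad\text{and it satisfies}\qquad \bar c^{\,0}=\ell(R),\quad \E[c^0b]=0 .
\end{equation}
In Lemmas 2--5, $t$ is fixed and the minimizer of $\Psi$ at $(\alpha,t)$ is assumed unique.

Write $\Phib=[\Phib_1\,|\,\phi]$, where $\phi$ is the last column, and put
\[
U=(\Phib_1\Phib_1^T)^{-1/2}\Phib_1,\qquad a=(\Phib_1\Phib_1^T)^{-1/2}\phi .
\]
The matrix $U$ is uniform among matrices with orthonormal rows. The vector $a$ is independent of $U$ and rotationally invariant. Its squared length is distributed as $\chi^2_m/\chi^2_{n-m}$ and tends to $\lambda=\alpha/(1-\alpha)$. The compressed vector is equivalent to
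\begin{equation}
\hat y=y_0+X_na,\qquad y_0=U(X_1,\dots,X_{n-1})^T .
\end{equation}
We call $(U,z_1,\dots,z_{n-1})$ the design. Given the design, let $f$ be the density of $y_0$ and let $\psi=-\nabla\log f$. For $h\in\R^p$, with $B_0=n^{-1/2}\sum_{i<n}b_i$, define
\[
Z_h(v)=\E[e^{\ii h\cdot B_0}\mid y_0=v],\qquad Z_h^+=\E[e^{\ii h\cdot B}\mid\D].
\]
Unless stated otherwise, functions on $\R^m$ are evaluated at $y_0$, and expectations include the design.

The vector $y_0$ contains the independent noise $\sqrt t\,w$, where $w=U(g_1,\dots,g_{n-1})^T$ is standard normal. Both $f$ and $fZ_h$ solve the heat equation in $t$. This gives the standard identities
\begin{gather}
\psi=\frac{\E[w\mid y_0]}{\sqrt t},\qquad \nabla\psi\preceq\frac{\mathbf I}{t},\qquad
\partial_t\log f=\frac{|\psi|^2-\operatorname{div}\psi}{2}=\frac{\E[|w|^2-m\mid y_0]}{2t},\label{eq:heat1}\\
\partial_tZ_h=\tfrac12\Delta Z_h-\psi\cdot\nabla Z_h=\E\Big[(e^{\ii h\cdot B_0}-Z_h)\sum_{i<n}c^0_i\;\Big|\;y_0\Big],\label{eq:heat2}\\
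\frac{d}{dt}\E|Z_h|^2=-\E|\nabla Z_h|^2,\qquad \frac{d}{dt}\E|\psi|^2=-\E\|\nabla\psi\|_F^2 .\label{eq:heat3}
\end{gather}
All derivatives here are polynomials in conditional moments of $w$, possibly weighted by the bounded variable $e^{\ii h\cdot B_0}$. They have moments of all orders, which justifies the integrations by parts. By \eqref{eq:heat1}, $\|\partial_t\log f\|_2=O(\sqrt n)$.

To find the limit of $|\psi|^2$ we use the following theorem.

\textbf{Theorem 2:} \cite[Thm.~1]{Barbier} (see also \cite{Reeves}) Let $\mathbf X\in\R^n$ have nondegenerate i.i.d.\ entries with a finite third moment. Let $\Phib$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, let $\mathbf w$ be standard normal, and let $\epsilon>0$. If $m/n\to\alpha$, then
\[
\frac1nI(\mathbf X;\Phib\mathbf X+\sqrt\epsilon\,\mathbf w\mid\Phib)\to\min_{\tau\ge\epsilon/\alpha}\Big\{I(X;X+\sqrt\tau N)+\frac\alpha2\Big(\log\frac{\alpha\tau}{\epsilon}-1+\frac{\epsilon}{\alpha\tau}\Big)\Big\}.
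\]

\textbf{Lemma 2:} $|\psi|^2/m\to\beta=(1-\alpha)/(\alpha\tau)$ in $L^2$.

\begin{IEEEproof}
By Theorem 2, $n^{-1}\Ent(\Phib\mathbf X+\sqrt\epsilon\,\mathbf w\mid\Phib)$ tends to $\min_{\tau\ge\epsilon/\alpha}\{\Psi(\tau)+\epsilon/(2\tau)\}$ plus a function of $\alpha$ alone. By de Bruijn's identity, removing $\sqrt\epsilon\,\mathbf w$ changes the entropy by at most $\frac{\epsilon}{2t}\E\operatorname{tr}(\Phib\Phib^T)^{-1}=O(\epsilon n)$. Orthonormalizing the rows changes it by an amount that does not depend on $t$. Letting $\epsilon\to0$, we find that $n^{-1}\Ent(y_0\mid U)$ converges to $\min\Psi$ as a function of $t$, up to additive constants. This function of $t$ is concave, with derivative $\E|\psi|^2/(2n)$. Showing the noise level as a subscript, Lemma 1 gives
\begin{equation}\label{eq:meanpsi}
\frac{\E|\psi_t|^2}{m}\to\beta,\qquad \lim_{\eta\downarrow0}\limsup_n\frac{\E|\psi_t|^2-\E|\psi_{t+\eta}|^2}{n}=0 .
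\end{equation}

Next we show that $L_t=-\log f(y_0)$ has variance $O(n)$. If resampling $X_i$ changes it by $\delta_i$, then by \eqref{eq:heat1} the variable $L_t$ increases by at most $\delta_i(U^T\psi)_i+\delta_i^2/(2t)$. This quantity has a bounded second moment, because $(U^T\psi)_i=\E[(U^Tw)_i\mid y_0]/\sqrt t$. The one-sided Efron-Stein inequality \cite{BLM} bounds the variance given $U$ by $O(n)$. The mean given $U$ is the entropy of $y_0$. Its derivative in a direction $V$ is $\E[\psi\cdot V(\mathbf X-\E\mathbf X)\mid U]=O(\sqrt n\,\|V\|_F)$. By concentration on the orthogonal group \cite{Meckes}, this mean has variance $O(1)$.

Finally, realize the noise as a Brownian motion $W_t$. It\^o's formula and \eqref{eq:heat1} give
\[
dL_t=\big(\tfrac12|\psi_t|^2-2\,\partial_t\log f\big)\,dt+\psi_t\cdot dW_t .
\]
Hence $\int_t^{t+\eta}|\psi_r|^2dr$ has variance $O(n)$. The process $\psi_r$ is a backward martingale, so $\E|\psi_t-\psi_r|^2=\E|\psi_t|^2-\E|\psi_r|^2$ for $r>t$. Together with \eqref{eq:meanpsi}, this shows that $|\psi_t|^2/m\to\beta$ in $L^1$. All moments of $|\psi_t|^2/m$ are bounded, so the convergence holds in $L^2$.
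\end{IEEEproof}

We next describe $f$ along a line in the direction $a$. Given the design, let $v$ have density $f$ and be independent of $a$. Put
\[
G=a\cdot\psi(v),\qquad \Lambda(r)=\frac{f(v+ra)}{f(v)},\qquad \Lambda_\infty(r)=\exp\Big(-rG-\frac{r^2}{2\tau}\Big).
\]
Expectations involving these variables are taken on the event $|a|^2\le2\lambda$, whose probability tends to one.

\textbf{Lemma 3:} Assume $\E\|\nabla\psi\|_F^2=O(n)$, and fix $M>0$ and $k\in\R$.
\begin{itemize}
\item[(i)] $\E e^{kG}$ and $\sup_{|r|\le M}\E\Lambda(r)^k$ are bounded.
\item[(ii)] The law of $G$ given $v$ and the design tends in probability to $\mathcal N(0,1/\tau)$.
\item[(iii)] $\sup_{|r|\le M}|\Lambda(r)-\Lambda_\infty(r)|\to0$ in probability. Also $\int(\Lambda-\Lambda_\infty)\,d\varpi\to0$ in probability for every finite measure $\varpi$ on $\R$.
\end{itemize}

\begin{IEEEproof}
We have $\Lambda(r)=\E[\exp(-r\,a\cdot w/\sqrt t-r^2|a|^2/(2t))\mid v,a]$ and $G=\E[a\cdot w\mid v,a]/\sqrt t$. So (i) follows from Jensen's inequality. Statement (ii) follows from Lemma 2, the rotational invariance of $a$, and $\lambda\beta=1/\tau$.

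For a symmetric matrix $\mathbf A$ and a uniform unit vector $\omega$, the variable $\omega^T\mathbf A\omega$ has mean $\operatorname{tr}\mathbf A/m$ and variance at most $2\|\mathbf A\|_F^2/m^2$. Also $\operatorname{div}\psi/m\to\beta$ in $L^2$, by \eqref{eq:heat1} and Lemma 2. Hence $a^T\nabla\psi(v)a\to1/\tau$ in $L^2$. The pair $(v+ra,a)$ has density $\Lambda(-r)$ with respect to the law of $(v,a)$. By (i) and the Cauchy-Schwarz inequality,
\[
\sup_{|r|\le M}\E\big|a^T\nabla\psi(v+ra)a-1/\tau\big|\to0 .
\]
Since $(\log\Lambda)''(r)=-a^T\nabla\psi(v+ra)a$, integrating twice proves the first part of (iii). For the second part, the tails of the integral are controlled by $\E\Lambda(r)\le1$ and $\Lambda_\infty(r)\le e^{\tau G^2/2}$.
\end{IEEEproof}

Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. The scalar channel enters through the identity
\begin{equation}\label{eq:channel}
\Lambda_\infty(r-x)=\frac{\varphi_\tau(R-x)}{\varphi_\tau(R-r)}\qquad\text{for } R=r+\tau G .
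\end{equation}

\subsection{An equation for the conditional characteristic function}

The size of the dependence on the last sample is measured by
\[
K_n(h)=\E|\nabla Z_h|^2+n\,\E|Z_h^+-Z_h(y_0)|^2 .
\]
Fix $h,h_1,\dots,h_k\in\R^p$. Write $Z=Z_h$, $Z^+=Z^+_h$, $Q=\prod_{j}Z_{h_j}$ and $Q^+=\prod_{j}Z^+_{h_j}$. For $c$ equal to $c^0$ or to a coordinate of $b$, define
\[
d(c)=\E\Big[Q^+\,(e^{\ii h\cdot B}-Z^+)\,\frac1{\sqrt n}\sum_{i=1}^nc_i\Big],\qquad \chi=\E[Q^+Z^+].
\]

\textbf{Lemma 4:} Assume that $\E\|\nabla\psi\|_F^2=O(n)$ and that $K_n$ is bounded at $h,h_1,\dots,h_k$. Then
\begin{equation}\label{eq:key}
d(c)=\ii\chi\,\E[(c-\bar c)\,b]\cdot h+\frac{\E[\bar c\,\ell]}{\kappa}\,d(c^0)+o(1).
\end{equation}

\begin{IEEEproof}
Let $\hat c=\E[c_n\mid\D]$. By exchangeability, $d(c)=\sqrt n\,\E[Q^+(c_n-\hat c)e^{\ii h\cdot B}]$. Given $\D$ and $\zeta_n$, the vector $y_0$ is known, and $e^{\ii h\cdot B}$ has mean $e^{\ii h\cdot b_n/\sqrt n}Z(y_0)$. Thus $d(c)=d_1+d_2$, where
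\[
d_1=\sqrt n\,\E\big[Q^+(c_n-\hat c)(e^{\ii h\cdot b_n/\sqrt n}-1)Z(y_0)\big],\qquad d_2=\sqrt n\,\E\big[Q^+(c_n-\hat c)Z(y_0)\big].
\]

\emph{The term $d_1$.} Take $v=y_0$. The posterior law of $\zeta_n$ is its prior law given $z_n$, reweighted by $\Lambda(X_n-x)$, where $x$ is the corresponding value of the sample. By Lemma 3 and \eqref{eq:channel}, $\hat c-\bar c(z_n,X_n+\tau G)\to0$ in probability. The family $\hat c^{\,2}$ is uniformly integrable. The pair $(\zeta_n,G)$ is asymptotically independent of $y_0$ and the design, and $Q^+-Q(y_0)\to0$ in $L^2$. Hence
\begin{equation}\label{eq:d1}
d_1=\ii\chi\,\E[(c-\bar c)\,b]\cdot h+o(1).
\end{equation}

\emph{The term $d_2$.} Let $\zeta'$ be a copy of $\zeta=\zeta_n$ that is conditionally independent of it given $\D$. Let $x'$ and $x$ be the two values of the sample. Then
\[
d_2=\E\big[Q^+c(\zeta)\,\sqrt n\,\big(Z(\hat y-xa)-Z(\hat y-x'a)\big)\big].
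\]
Both values of $Z$ are within $O(n^{-1/2})$ of $Z^+$ in $L^2$, so the last factor is bounded in $L^2$. Since $c\in L^2$, we may replace $Q^+$ by $Q(\hat y-xa)$ and impose $|a|^2\le2\lambda$, at a cost $o(1)$. We may also impose $|x|,|x'|\le M$, at a cost that tends to zero as $M\to\infty$, uniformly in $n$.

Let $\E_0$ denote the expectation over $z$ and two prior draws $\zeta,\zeta'$ that are independent given $z$, restricted to $|x|,|x'|\le M$. Let $P_X$ be the law of $X$. Relative to these prior draws and Lebesgue measure in $\hat y$, the joint density is
\[
\frac{f(\hat y-xa)\,f(\hat y-x'a)}{\int f(\hat y-x''a)\,P_X(dx'')} .
\]
Write the difference of the two values of $Z$ as $\int_x^{x'}a\cdot\nabla Z(\hat y-ra)\,dr$, and substitute $v=\hat y-ra$. The truncated term becomes
\begin{equation}\label{eq:path}
\E_0\Big[c(\zeta)\int_x^{x'}\E\big[\Omega_n\,Q(v+(r-x)a)\,\sqrt n\,a\cdot\nabla Z(v)\big]\,dr\Big],\qquad
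\Omega_n=\frac{\Lambda(r-x)\Lambda(r-x')}{\int\Lambda(r-x'')P_X(dx'')} .
\end{equation}
In the inner expectation $v$ has density $f$ and is independent of $a$, as in Lemma 3.

The factor $\sqrt n\,a\cdot\nabla Z(v)$ is bounded in $L^2$, because $\E|\nabla Z|^2=O(1)$. The weight $\Omega_n$ is bounded in $L^4$, uniformly for $x,x',r\in[-M,M]$. To see this, restrict the integral in the denominator to a bounded interval, and use Jensen's inequality and Lemma 3(i). By Lemma 3(iii) and \eqref{eq:channel}, $\Omega_n-\Omega\to0$ in probability, where
\[
\Omega=\frac{\varphi_\tau(R-x)\,\varphi_\tau(R-x')}{q_\tau(R)\,\varphi_\tau(R-r)},\qquad R=r+\tau G .
\]
The same bound on the denominator shows that $\Omega\le Ce^{C|G|}$, with $C$ depending on $M$. Next, $\E|\nabla Q|^2=O(1)$ and Lemma 3(i) give $\E|Q(v+(r-x)a)-Q(v)|=O(n^{-1/2})$. So, at a cost $o(1)$, we may replace $\Omega_n$ by $\Omega$ and $Q(v+(r-x)a)$ by $Q(v)$. By Lemma 2 we may also restrict to an event on which $|\psi(v)|^2/m=\beta+o(1)$.

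By rotational invariance, the mean of $a\cdot\nabla Z(v)$ given $v$, $|a|$, $G$ and the design is $G\,\psi\cdot\nabla Z/|\psi|^2$. By Lemma 3(ii), $R$ is asymptotically $\mathcal N(r,\tau)$, and $G=(R-r)/\tau$. The inner expectation in \eqref{eq:path} therefore equals
\[
\frac{\sqrt n}{m\beta}\,\E[Q\,\psi\cdot\nabla Z]\int\frac{\varphi_\tau(R-x)\varphi_\tau(R-x')}{q_\tau(R)}\,\frac{R-r}{\tau}\,dR+o(1).
\]
The factor in front of the integral is bounded. The errors are uniformly bounded too, so dominated convergence applies to the outer integrals. Now
\[
\int_x^{x'}\frac{R-r}{\tau}\,dr=\frac{(R-x)^2-(R-x')^2}{2\tau}.
\]
Let $M\to\infty$. Under the resulting law, $R$ is the output of the scalar channel with input $x$, and $x'$ is a posterior draw given $R$. The variable $R-x$ is $\mathcal N(0,\tau)$ and independent of $\zeta$, while $\E[(R-x')^2\mid R]=\tau+2\tau^2\ell(R)$. So the mean of $c(\zeta)$ times the last display is $-\tau\,\E[\bar c\,\ell]$. Since $\tau/(\alpha\beta)=1/(2\kappa)$, we obtain
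\begin{equation}\label{eq:d2}
d_2=-\frac{\E[\bar c\,\ell]}{2\kappa\sqrt n}\,\E[Q\,\psi\cdot\nabla Z]+o(1).
\end{equation}

\emph{Closing the equation.} Integration by parts gives $\E[Q\Delta Z]=\E[Q\,\psi\cdot\nabla Z]-\E[\nabla Q\cdot\nabla Z]$, and the last term is $O(1)$. By \eqref{eq:heat2},
\[
-\frac{\E[Q\,\psi\cdot\nabla Z]}{2\sqrt n}=\frac{\E[Q\,\partial_tZ]}{\sqrt n}+o(1)
=\E\Big[Q\,(e^{\ii h\cdot B_0}-Z)\,\frac1{\sqrt n}\sum_{i<n}c_i^0\Big]+o(1).
\]
Restoring the last sample changes each factor on the right by $o(1)$ in $L^2$, so the right side is $d(c^0)+o(1)$. With \eqref{eq:d1} and \eqref{eq:d2}, this proves \eqref{eq:key}.
\end{IEEEproof}

\textbf{Lemma 5:} Assume that $\E\|\nabla\psi\|_F^2=O(n)$, and that $\int_{|h|\le M}K_n(h)\,dh=O(1)$ for every $M$. Then statement (b) of Theorem 1 holds at $(\alpha,t)$.

\begin{IEEEproof}
Taking $c=c^0$ in \eqref{eq:key} and using \eqref{eq:c0} gives $(1-\gamma/\kappa)\,d(c^0)=-\ii\chi\,\mathbf u\cdot h+o(1)$. By Lemma 1, $\gamma<\kappa$. Substituting this into \eqref{eq:key} for the coordinates of $b$ gives the vector equation
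\begin{equation}\label{eq:solved}
d(b)=\ii\chi\Big(\Jb_0-\Jb_\tau-\frac{\mathbf u\mathbf u^T}{\kappa-\gamma}\Big)h+o(1)=\ii\chi\,(\Jb_0-\Sig)h+o(1).
\end{equation}
The family $|B|^2$ is uniformly integrable, so the random measures $\Law(B\mid\D)$ are tight in the $W_2$ topology. Let $\mu$ be a limit in distribution along a subsequence. Write $\hat\mu$ for its characteristic function and $\bar\mu$ for its mean. By Fatou's lemma, for almost every $(h,h_1,\dots,h_k)$ the assumptions of Lemma 4 hold along a further subsequence. Then \eqref{eq:solved} gives
\[
\E\Big[\prod_{j=1}^k\hat\mu(h_j)\,\Big(\nabla\hat\mu(h)-\ii\bar\mu\,\hat\mu(h)+(\Jb_0-\Sig)h\,\hat\mu(h)\Big)\Big]=0 .
\]
By continuity this holds for all $(h,h_1,\dots,h_k)$. The products $\prod_j\hat\mu(h_j)$ are closed under multiplication and conjugation, and they generate the $\sigma$-field of $\mu$. So the expression in parentheses vanishes almost surely, for all $h$. This differential equation has the unique solution
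\[
\hat\mu(h)=\exp\big(\ii h\cdot\bar\mu-\tfrac12h^T(\Jb_0-\Sig)h\big).
\]
Thus the distance in (b) tends to zero in probability, and in mean square by uniform integrability.
\end{IEEEproof}

\subsection{Proof of Theorem 1}

It remains to remove the assumptions of Lemma 5. We show that they hold for nearby systems on both sides of the given one, and then use monotonicity.

Keep $m$ fixed. Let $\D_{k,t}$ be the data formed from the first $k$ samples, marks and columns of $\Phib$, at noise level $t$. Put
\[
S_k=\sum_{i\le k}b_i,\qquad \mathbf V(k,t)=\E\Cov(S_k\mid\D_{k,t}).
\]
Disclosing samples or independent noise can only reduce the mean conditional covariance. So $\mathbf V$ is nondecreasing in $k$ and in $t$, in the positive semidefinite order.

Fix a small $\delta>0$, and consider the window
\[
(1-2\delta)n\le k\le(1-\delta)n,\qquad t_0-2\delta\le t\le t_0-\delta .
\]
Let $Z_h^{k}=\E[e^{\ii h\cdot S_k/\sqrt n}\mid\D_{k,t}]$. This is the conditional expectation of $e^{\ii h\cdot b_k/\sqrt n}Z_h^{k-1}$ given $\D_{k,t}$. Hence
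\[
\E\big|e^{\ii h\cdot b_k/\sqrt n}Z_h^{k-1}-Z_h^k\big|^2=\E|Z_h^{k-1}|^2-\E|Z_h^k|^2,
\]
and these terms sum over $k$ to at most one. It follows that the average of $n\,\E|Z_h^k-Z_h^{k-1}|^2$ over $k$ in the window is at most $C_\delta(1+|h|^2)$. By \eqref{eq:heat3}, for each $k$ the integrals over the window in $t$ of $\E|\nabla Z_h|^2$ and of $n^{-1}\E\|\nabla\psi\|_F^2$ are bounded.

Integrate these three quantities in $h$ against a standard normal density, and in $t$ over the window. We can choose $k_n$ in the window so that the sum of the integrals stays bounded. Given any subsequence, pass to a further one along which $m/k_n\to\alpha'$. By Fatou's lemma and Lemma 1, there is a $t$ in the window such that the minimizer at $(\alpha',t)$ is unique and the sum of the $h$-integrals is bounded along a further subsequence. Changing the normalization from $\sqrt n$ to $\sqrt{k_n}$ rescales $h$ by a bounded factor. So Lemma 5 applies to the systems $(k_n,t)$, and in particular
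\[
\mathbf V(k_n,t)/k_n\to\Jb_0-\Sig(\alpha',t).
\]
The same argument applies to the window $(1+\delta)n\le k\le(1+2\delta)n$, $t_0+\delta\le t\le t_0+2\delta$. By Lemma 1, $\Sig(\alpha',t)\to\Sig$ as $\delta\to0$. Monotonicity now gives $\mathbf V(n,t_0)/n\to\Jb_0-\Sig$.

Return to a system $(k_n,t)$ in the first window. Obtain the samples at level $t_0$ from those at level $t$ by adding independent noise. Let $\mathcal G$ consist of $\D_{k_n,t}$, this added noise, and the remaining samples $\zeta_i$ and columns of $\Phib$. Then $\mathcal G$ determines $\D$. Given $\mathcal G$, the centered law of $S_n$ is the centered law of $S_{k_n}$ given $\D_{k_n,t}$. By Lemma 5, the latter is asymptotically normal. Moreover,
\[
\E\big|\E[B\mid\mathcal G]-T\big|^2=\frac1n\operatorname{tr}\big(\mathbf V(n,t_0)-\mathbf V(k_n,t)\big),
\]
whose limit tends to zero with $\delta$. The law of $B-T$ given $\D$ is a mixture of its laws given $\mathcal G$. By convexity of $W_2^2$, the expectation in (b) is therefore arbitrarily small along some subsequence of any given subsequence. This proves (b), and with it Theorem 1.\hfill$\blacksquare$

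\subsection{Consequences for the CRB}

\textbf{Remark 2:} If $\Sig$ is invertible, the CRB after compression satisfies $n\Jbh^{-1}\to\Sig^{-1}$ in probability. Also $\Jb_\tau\preceq\Sig\preceq\Jb_0$. Compression is asymptotically at least as informative as adding noise of variance $\tau$, and the two Fisher information matrices agree if and only if $\mathbf u=\mathbf 0$.

\textbf{Remark 3:} Suppose that $\sigma^2$ is one of the parameters, and let $\mathbf e$ be the corresponding standard unit vector. Changing $\sigma^2$ has the same effect on $R$ as changing $\tau$, so $\mathbf u=\Jb_\tau\mathbf e$ and $\gamma=\mathbf e^T\Jb_\tau\mathbf e$. If $\Jb_\tau$ is invertible, the Sherman-Morrison formula turns \eqref{eq:Sigma} into
\begin{equation}\label{eq:CRB}
\Sig^{-1}=\Jb_\tau^{-1}-\frac{2\tau^2}{1-\alpha}\,\mathbf e\mathbf e^T .
\end{equation}
Thus, when the noise power is unknown, every other parameter has asymptotically the same CRB as under added noise. The CRB for the noise power is smaller by $2\tau^2/(n-m)$. This amount is the variance of the empirical power of $n-m$ samples of the added noise.

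Statement (b) also describes the likelihood ratios of the compressed data.

\textbf{Corollary 1:} Under the assumptions of Theorem 1, suppose that the uncompressed model is locally asymptotically normal. That is, the log-likelihood ratio of $\thetab+h/\sqrt n$ to $\thetab$ is $h\cdot B-\frac12h^T\Jb_0h+o_P(1)$, with $B\Rightarrow\mathcal N(0,\Jb_0)$. Then the log-likelihood ratio of the compressed data is
\[
h\cdot T-\tfrac12h^T\Sig h+o_P(1),\qquad\text{with } T\Rightarrow\mathcal N(0,\Sig).
\]

\begin{IEEEproof}
By (b), $\E e^{\ii h\cdot B}=e^{-h^T(\Jb_0-\Sig)h/2}\,\E e^{\ii h\cdot T}+o(1)$, which gives the limit law of $T$. Let $\mathcal L$ be the uncompressed likelihood ratio. By contiguity, $\mathcal L$ is uniformly integrable and the compressed likelihood ratio is $\E[\mathcal L\mid\D]+o_P(1)$. By (b), for each $M$,
\[
\E[\min(\mathcal L,M)\mid\D]=\int\min\big(e^{h\cdot x-h^T\Jb_0h/2},M\big)\,\mathcal N(T,\Jb_0-\Sig)(dx)+o_P(1).
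\]
Let $M\to\infty$, using the tightness of $T$. The untruncated integral is $\exp(h\cdot T-\frac12h^T\Sig h)$.
\end{IEEEproof}

\textbf{Remark 4:} When $\Sig$ is invertible, the convolution and local asymptotic minimax theorems \cite{vdV} now apply. So $\Sig^{-1}$ bounds the local minimax risk of all estimators, biased or not.

\section{Numerical examples}\label{sec:ex}

The values in this section are closed-form evaluations of \eqref{eq:Sigma}. As a first example, we take $\xi=0$, so that the samples are white and Gaussian at the parameter value of interest. Then
\[
\tau=\frac{(1-\alpha)\sigma^2}{\alpha},\qquad \gamma=\frac{\alpha^2}{2\sigma^4},\qquad \kappa-\gamma=\frac{\alpha^3}{2(1-\alpha)\sigma^4}.
\]
Let $s_i=\mathbf g_i\,\mathrm{He}_k(X_i/\sigma)$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial. Let the vectors $\mathbf g_i\in\R^p$ be bounded, with a limiting empirical distribution of mean $\bar{\mathbf g}$. Then
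\begin{equation}
\Sig=\alpha^k\Jb_0\quad(k\ne2),\qquad \Sig=\alpha^2\Jb_0+2\alpha(1-\alpha)\,\bar{\mathbf g}\bar{\mathbf g}^T\quad(k=2).
\end{equation}
The case $k=1$ agrees with the mean of the matrix beta law of \cite{Pakrooh}. For $k=2$ and constant $\mathbf g_i$ we get $\Sig=\alpha\Jb_0$. This must be so, since the compressed data amount to $m$ white samples of unknown variance. Table \ref{tab:loss} lists the losses at $\alpha=1/2$. Outside the rank-one direction, keeping the CRB within a factor $F$ of its uncompressed value requires $\alpha\ge F^{-1/k}$.

\begin{table}[ht]\centering
\caption{Increase in the CRB at $\alpha=1/2$ for white Gaussian samples.}\label{tab:loss}
\begin{tabular}{lcc}
Parameter & Added noise & Compression\\ \hline
Mean ($k=1$) & 3 dB & 3 dB\\
Total power ($k=2$, $\mathbf g_i$ constant) & 6 dB & 3 dB\\
Power contrast ($k=2$, $\bar{\mathbf g}=\mathbf 0$) & 6 dB & 6 dB\\
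Skewness ($k=3$) & 9 dB & 9 dB\\
Kurtosis ($k=4$) & 12 dB & 12 dB
\end{tabular}
\end{table}

As a second example, let the parameters move only the means, with $\mathbf g_i=\partial x_i/\partial\thetab$ as above, and let $\xi$ be non-Gaussian clutter. Then $\bar s_i=\mathbf g_i\rho(R)$, and integration by parts gives $\E[\rho\ell]=\E\rho^3/4$. Hence
\begin{equation}
\Sig=\frac{1-\alpha}{\tau}\lim_n\frac1n\sum_i\mathbf g_i\mathbf g_i^T+\frac{(\E\rho^3)^2}{16(\kappa-\gamma)}\,\bar{\mathbf g}\bar{\mathbf g}^T .
\end{equation}
When $\E\rho^3\ne0$, which requires asymmetric clutter, a constant offset is better preserved than a zero-mean signal of the same energy. So the independence from the signal model found in \cite{Pakrooh} can fail even for mean parameters.

As a third example, let $\xi$ take values in a fixed finite alphabet, and let $\thetab$ parameterize its positive probabilities. Then
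\[
\Psi(\tau)=I(\xi;R)+\tfrac12\log(2\pi e(\sigma^2+\tau))-\tfrac{1-\alpha}{2}\log(2\pi e\tau).
\]
The first term is bounded by the logarithm of the alphabet size. The minimizer therefore satisfies $\tau\le C\sigma^2$, where $C$ depends only on $\alpha$ and that size. As $\sigma\to0$, both $\Jb_\tau$ and $\Jb_0$ tend to the multinomial information, and by Remark 2 so does $\Sig$. At high signal-to-noise ratio, compression by any fixed ratio loses almost no information about the symbol probabilities.

\section{Conclusion}

We have found the limiting Fisher information of randomly compressed data for general parametric models with independent samples that, at the parameter value of interest, are identically distributed up to shifts. It is the information of the samples in added Gaussian noise, plus a term of rank at most one, and it can be computed from one-dimensional integrals. The same matrix governs the local likelihood ratios, and so gives the local minimax bound. The formula can be used to choose a compression ratio for a given parameter and a tolerable loss in the CRB. We have not treated dependent samples, or the countably many ratios at which the minimizer of $\Psi$ is not unique. Whether the bound can be attained in polynomial time also remains open.

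\end{document}
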